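\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\dual}{\mathsf{dual}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\toll}{\mathsf{toll}}
\newcommand{\bqs}{\mathsf{BQS}}
\DeclareMathOperator*{\Exp}{\mathbf{Exp}}

\title{How Many Chains Does a Dual Certificate for\\ Monotone Submodular Maximization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual algorithm of Chakrabarty and Cote maximizes a monotone submodular function over sets of size $k$. It certifies its answer by a solution to the dual of the Nemhauser--Wolsey linear program (LP). This solution is supported on a chain of sets, and it is within a factor $e/(e-1)$ of the LP value. We show that no choice of chain, however it is computed, closes more than half of this gap in the worst case. On $n$-element instances where the LP is almost exact, every dual supported on one chain, or even on $\Omega(\log(n/k))$ chains, is off by a factor that approaches $(2e-1)/(2e-2)\approx 1.29$ for large $k$.

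We then find the worst-case loss of the best dual on $m$ chains, up to absolute constants. It is $1+\Theta(\sqrt{\log n/m})$ for $2\le k\le n^{1/4}$ and $\ln n\le m\le n^{1/4}$. Over coverage functions with any number of elements it is $1+\Theta(1/\sqrt m)$, for every $k\geq 2$. For large $k$, two nested sets always achieve a factor $1.57<e/(e-1)$. These upper bounds are existence statements. Finally, for $k\ge3$ some chain dual is within $1+(\ln k)/k$ of the Balkanski--Qian--Singer bound, and this is asymptotically tight. So our barrier applies to that bound as well.
\end{abstract}

\section{Introduction}
Let $f$ be a function on the subsets of an $n$-element set $V$, with $f(\emptyset)=0$, and write $f_S(j):=f(S\cup j)-f(S)$. The function is monotone and submodular if these marginals are non-negative and do not increase as $S$ grows. The $k$-MSM problem asks for $\opt:=\max_{|S|=k}f(S)$. Its best known special case is that of \emph{coverage functions}, where each element covers some weighted points and $f(S)$ is the total weight covered by $S$. The greedy algorithm finds a set of value at least $\eta_k\cdot\opt$, where $\eta_k:=1-(1-1/k)^k\to1-1/e$~\cite{NWF78}. Beating $1-1/e$ by a constant takes superpolynomially many queries~\cite{NW78} and is NP-hard~\cite{Feige98}.

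In practice greedy usually does much better, and showing this on a given instance requires an upper bound on $\opt$. Chakrabarty and Cote~\cite{CC23} proposed to obtain such bounds from the dual of a linear program of Nemhauser and Wolsey~\cite{NW81}. A dual solution is a distribution $\tau$ over subsets of $V$, and it proves that $\opt$ is at most
\[
\dual(\tau):=\Exp_{S\sim\tau}[f(S)]+k\cdot\max_{j\in V}\Exp_{S\sim\tau}[f_S(j)].
\]
The best such bound is the LP value $\lp$. Their primal-dual algorithm finds a $\tau$ with $\dual(\tau)\le\opt/\eta_k$. The support of this $\tau$ is a \emph{chain}, that is, a nested family of sets. The same is true of the duals they fit to the greedy algorithm.

There are many ways to try to improve these certificates. One can choose a better chain, optimize its weights, or combine the chains from several runs. Let $\dual_m$ be the least value of a dual solution whose support is a union of $m$ chains. Then $\lp\le\dual_m\le\dual_1\le\lp/\eta_k$, and we ask: \emph{with unlimited computation, can a few chains recover the strength of the full linear program?}\smallskip

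They cannot. For all $k\ge2$, $m\geq1$ and $\varepsilon\in(0,1)$, we construct (see Section~\ref{sec:lb}) an instance on $k\cdot2^{O(m/\varepsilon^3)}$ elements with
\[
\lp\le(1+\varepsilon)\,\opt\qquad\text{and}\qquad \dual_m\ge\Big(\frac{1+1/\eta_k}{2}-\varepsilon\Big)\lp .
\]
On this instance the LP certifies an optimal solution almost exactly. The best dual on $m$ chains stops halfway between that and the worst-case guarantee of~\cite{CC23}.

We also determine how many chains are needed (see Section~\ref{sec:tight}). For $m\ge\ln n$, every instance has a dual on $m$ \emph{sets} with value at most $(1+6\sqrt{\ln n/m})\lp$, whatever $k$ is. Up to the constant, $m$ \emph{chains} do no better, provided $2\le k\le n^{1/4}$ and $m\le n^{1/4}$. Coverage functions behave differently. For them the dependence on $n$ disappears, and the worst-case ratio is $1+\Theta(1/\sqrt m)$ for every $k\geq2$.

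The main technical step is to embed an arbitrary win-lose game in the LP, so that a chain corresponds to a bounded number of pure strategies. Submodularity works against such an embedding. If a few elements have large marginals, the dual can add them to its sets. It can also take the union of several strategies. For coverage functions, repairs of the first kind remove the factor $\log n$. We build a function on which neither repair helps.

\subsection{Related Works, Other Results, and Open Directions}
Calinescu, Chekuri, P\'al and Vondr\'ak~\cite{CCPV07} studied the objective of this LP as an extension of $f$. It is hard to evaluate, both computationally~\cite{CCPV07} and in the oracle model~\cite{CC23}. Those results do not address which sets a good dual solution has to use. We know of no earlier lower bound on $\dual_m/\lp$, even for $m=1$.

Balkanski, Qian and Singer~\cite{BQS21} gave a different upper bound, which performs very well in experiments. Zhang, Tang and Tang~\cite{ZTT26} recently developed a fractional version for knapsack constraints. An example in~\cite{CC23} with $k=2$ shows that the bound of~\cite{BQS21} can lie below $\lp$ by a factor $13/12$. In Appendix~\ref{sec:bqs} we show that the largest such factor is $1+(1+o(1))(\ln k)/k$, and that a single chain comes this close to the bound. Hence for large $k$ it also loses a factor of about $1.29$ on our instances, even if it is run from all $2^n$ base sets.

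Alth\"ofer~\cite{Alt94} and Lipton and Young~\cite{LY94} showed by sampling that zero-sum games with payoffs in $[0,1]$ have $\varepsilon$-optimal strategies with support $O(\log n/\varepsilon^2)$. Applied directly to our LP, this gives $O(k^2\log n/\varepsilon^2)$ sets. We remove the dependence on $k$. The two games that we embed are standard hard examples for sparse strategies (see~\cite{Alt94,KY15}), and our contribution is the embedding. For a different separation between coverage and general submodular functions, see~\cite{FSS24}.

One might guess that the worst case of $\dual_1/\lp$ is the full $e/(e-1)$. Section~\ref{sec:two} shows that it is at most $1.57$ for large $k$. We leave open its exact value, which for large $k$ lies between $1.29$ and $1.57$.

\subsection{Technical Preliminaries}
Throughout, $2\le k\le n$ and $q:=1-1/k$. We write $z_+:=\max(z,0)$. For $x\in\mathbb R_{\geq0}^V$ with $\sum_jx_j=k$, let
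\[
h_x(S):=f(S)+\sum_{j\in V}x_jf_S(j).
\]
Then $\dual(\tau)=\max_x\Exp_{S\sim\tau}[h_x(S)]$, and (see~\cite{NW81,CC23})
\[
\opt\le\lp=\max_x\min_Sh_x(S)=\min_\tau\dual(\tau).
\]
As in~\cite{CC23}, we write $\dual(\tau)=\gamma+k\alpha$, where $\gamma=\Exp[f(S)]$, $\beta_j=\Exp[f_S(j)]$ and $\alpha=\max_j\beta_j$. We need one standard fact about random signs.

\begin{claim}\label{clm:signs}
Let $Y=\sum_rp_r\sigma_r$, where the $\sigma_r\in\{\pm1\}$ are independent and uniform. Then $\Exp|Y|\ge\|p\|_2/\sqrt3$ and $\Pr[Y\le-\|p\|_2/2]\ge3/32$.
\end{claim}
\begin{proof}
We have $\Exp Y^2=\|p\|_2^2$ and $\Exp Y^4\le3\|p\|_2^4$. H\"older's inequality gives the first bound. The Paley--Zygmund inequality gives $\Pr[Y^2\ge\|p\|_2^2/4]\ge3/16$, and $Y$ is symmetric.
\end{proof}

\section{A Lower Bound for Chain-Supported Duals}\label{sec:lb}
Fix a $0/1$ matrix $G$ with $M$ rows and $J$ columns. Its value is $\val(G):=\max_p\min_c\sum_rp_rG_{rc}$, where $p$ ranges over distributions on the rows. Let $\val_s(G)$ be the same maximum over distributions with support of size at most $s$.

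Each row will become a set that the dual can use, and each column will become a group of elements. When $G_{rc}=1$, row $r$ lowers the marginals of column $c$ by enough to improve the bound. When $G_{rc}=0$, the decrease exactly cancels the value of the row. Two rows taken together give no improvement against any column.

\subsection{The Construction}
Let $a:=q^k/(2-q^k)$. Since $1/4\le q^k\le1/e$, we have $1/7\le a\le1/4$. Note that
\begin{equation}\label{eq:a}
aq^{-k}=\frac{1+a}2\qquad\text{and}\qquad\frac1{1-a}=\frac{1+1/\eta_k}2 .
\end{equation}
For integers $s\ge0$ define
\[
\rho(s):=\begin{cases}a(2-s/k)&s\le k,\\ aq^{s-k}&s\ge k,\end{cases}
\qquad\qquad \delta(s):=\rho(s)-\rho(s+1)=\frac ak\,q^{(s-k)_+}.
\]
Both functions are positive and non-increasing, and
\begin{equation}\label{eq:rho}
aq^s\le k\delta(s)\le\rho(s)\le\frac{1+a}2\,q^s,\qquad\qquad \rho(s)-k\delta(s)\le a .
\end{equation}
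The upper bound on $\rho$ follows from \eqref{eq:a} and from $q^{-(k-s)}\ge1+(k-s)/k$ for $s\le k$. The other inequalities are immediate.

\paragraph{The Residual Function.} Let $A$ consist of $N$ copies of each column. We call these the \emph{ordinary} elements. Let $Q$ consist of the rows and one extra symbol $\star$. For $X\subseteq A$, write $t=|X|$, and let $s_r$ be the number of elements of $X$ whose column $c$ has $G_{rc}=1$. For $Z\subseteq Q$ put
\[
R(X,Z):=\begin{cases}q^t&\text{if }Z=\emptyset,\\ \rho(s_r)\,q^{t-s_r}&\text{if }Z=\{r\}\text{ for a row }r,\\ aq^t&\text{otherwise.}\end{cases}
\]

\paragraph{The Blocks.} We would like to use $1-R$ as our function, but the marginal of a whole row is too large. So we split each row into a block of small elements, as in the multilinear refinements of Vondr\'ak~\cite{Von13}. A single set could then mix many rows by taking a little of each block. To prevent this we charge a toll for opening a block.

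Fix integers $b\ge1$ and $B\ge2k$, and let $\theta:=(1-1/B)^b$. The ground set $V$ is the disjoint union of $A$, a block $D_r$ of size $b+B$ for each row $r$, and a set $O$ of size $k$. Thus $n=NJ+M(b+B)+k$. For $T\subseteq V$ let $n_r:=|T\cap D_r|$ and
\[
u_r:=\frac{(n_r-b)_+}B,\qquad u_\star:=\frac{|T\cap O|}k,\qquad \toll(T):=\Big(1-\frac1B\Big)^{\sum_r\min(n_r,b)} .
\]
Let $Z_T$ contain each $z\in Q$ independently with probability $u_z$. Our function is
\begin{equation}\label{eq:f}
f(T):=1-\toll(T)\cdot\Exp\big[R(T\cap A,Z_T)\big].
\end{equation}

\subsubsection*{Illustrative Example}
Take $k=2$, so that $a=1/7$, and suppose the toll is negligible. A full block has value $f(D_r)=5/7$. Over $D_r$, a copy of column $c$ has marginal $1/14$ if $G_{rc}=1$, and $1/7$ if $G_{rc}=0$. Suppose every column has only a tiny fraction of zeros. Then the uniform distribution on blocks proves a bound of about $5/7+2/14=6/7$, which equals $f(O)$. Now suppose also that every small set of rows has a common zero. Then a distribution on few blocks proves only $5/7+2/7=1$. The analysis below shows that no other small family of chains does better.

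\subsection{Analysis}
\begin{lemma}
The function $f$ in \eqref{eq:f} is monotone and submodular, and $f(\emptyset)=0$.
\end{lemma}
\begin{proof}
Clearly $f(\emptyset)=0$. We first show that $g:=1-R$ is monotone and submodular on $A\cup Q$. The marginal of a new copy of column $c$ is
\begin{equation}\label{eq:marg}
d_c(X,Z)=\begin{cases}q^t/k&Z=\emptyset,\\ \delta(s_r)q^{t-s_r}&Z=\{r\},\ G_{rc}=1,\\ \rho(s_r)q^{t-s_r}/k&Z=\{r\},\ G_{rc}=0,\\ aq^t/k&\text{otherwise.}\end{cases}
\end{equation}
This is positive and non-increasing in $X$. By \eqref{eq:rho} it is also non-increasing in $Z$.

Next consider the marginal of a new row. By \eqref{eq:rho} it is at least $\frac{1-a}2q^t$ when $Z=\emptyset$, and it lies in $[0,\frac{1-a}2q^t]$ when $Z$ is a single row. For every other $Z$ it is zero. So it is non-increasing in $Z$. The marginal of $\star$ is $R(X,Z)-aq^t\ge0$.

Submodularity is equivalent to the following condition on pairs of distinct elements: adding one does not increase the marginal of the other. This condition is symmetric in the pair. We have checked it for pairs containing an ordinary element, and for pairs inside $Q$. So $g$ is submodular.

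Now let $j\notin T$ and $X=T\cap A$. The marginal $f_T(j)$ equals
\[
\begin{array}{ll}
\toll(T)\cdot\Exp[d_c(X,Z_T)]&\text{if $j$ is a copy of column }c,\\[2pt]
\toll(T)\cdot\Exp[g_{X\cup(Z_T\setminus\star)}(\star)]/k&\text{if }j\in O,\\[2pt]
\toll(T)\cdot\Exp[g_{X\cup(Z_T\setminus r)}(r)]/B&\text{if }j\in D_r\text{ and }n_r\ge b,\\[2pt]
\toll(T)\cdot\Exp[R(X,Z_T\setminus r)]/B&\text{if }j\in D_r\text{ and }n_r<b.
\end{array}
\]
For $T\subseteq T'$ we can couple the random sets so that $Z_T\subseteq Z_{T'}$. Hence each of the four expressions is non-negative and non-increasing in $T$. The third is at most the fourth at every $T$, because $R\ge0$. So the marginal also does not increase when $n_r$ reaches $b$.
\end{proof}

\begin{lemma}[Embedding]\label{lem:embed}
The function in \eqref{eq:f} satisfies $1-a\le\opt\le\lp\le1-a\theta\cdot\val(G)$. For all integers $m,\ell\ge1$, it also satisfies
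\[
\dual_m\ge1-\frac kN-a\theta\cdot\max\big\{\val_{\ell m}(G),\,\theta^\ell\big\}.
\]
\end{lemma}
\begin{proof}
We have $f(O)=1-a$. Let $p$ be an optimal distribution on rows, and give $D_r$ probability $p_r$. Each block has $f(D_r)=1-2a\theta$. Over $D_r$, a copy of column $c$ has marginal $a\theta(2-G_{rc})/k$. An element of $O$ has marginal $a\theta/k$, and an element of another block has marginal $2a\theta/B\le a\theta/k$. The dual value is therefore $1-2a\theta+a\theta(2-\val(G))$, which proves the first statement.

For the second, let $x^c$ put mass $k/N$ on each copy of column $c$. Fix $T$, and let $X=T\cap A$ and $t=|X|$. At most $t$ copies of $c$ lie in $T$, and $kd_c\le q^t$. Therefore
\[
h_{x^c}(T)\ge1-\toll(T)\cdot\Exp\big[R(X,Z_T)-kd_c(X,Z_T)\big]-\frac{tq^t}N .
\]
By \eqref{eq:marg}, the difference $R-kd_c$ vanishes unless $Z_T=\{r\}$ for a row $r$ with $G_{rc}=1$. In that case it is at most $a$, by \eqref{eq:rho}. Also $tq^t\le te^{-t/k}\le k$. Setting $w_r(T):=\toll(T)\Pr[Z_T=\{r\}]$, we get
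\begin{equation}\label{eq:key}
h_{x^c}(T)\ge1-\frac kN-a\sum_rw_r(T)G_{rc}.
\end{equation}

Call row $r$ \emph{open} in $T$ if $u_r>0$. Only open rows have $w_r(T)>0$. If $i\ge1$ rows are open, then $\sum_rw_r(T)\le\theta^i$. Call $T$ \emph{light} if at most $\ell$ rows are open in it. In a chain, every row that is open in a light set is also open in the largest light set.

Let $\tau$ be supported on $m$ chains, and let $\pi$ be its mass on light sets. The vector $\sum_{T\text{ light}}\tau_Tw(T)$ has at most $\ell m$ non-zero entries, and their sum is at most $\pi\theta$. So its inner product with some column $c$ of $G$ is at most $\pi\theta\cdot\val_{\ell m}(G)$. For this column, the remaining sets contribute at most $(1-\pi)\theta^{\ell+1}$. Averaging \eqref{eq:key} over $\tau$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:half}
For all $k\ge2$, $m\ge1$ and $\varepsilon\in(0,1)$, there is a monotone submodular function on at most $k\cdot2^{O(m/\varepsilon^3)}$ elements with
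\[
\lp\le(1+\varepsilon)\,\opt\qquad\text{and}\qquad\dual_m\ge\Big(\frac{1+1/\eta_k}2-\varepsilon\Big)\lp .
\]
\end{theorem}
\begin{proof}
Let $L=\lceil5/\varepsilon\rceil$, $b=k$, $B=N=Lk$ and $\ell=L^2$. Then $1-1/L\le\theta\le e^{-1/L}$, so $\theta^\ell\le1/L$. Take $M=L\ell m$ rows. Take one column for each set of $\ell m$ rows, with zeros exactly on that set. There are at most $2^M$ columns, which gives the bound on $n$. The uniform distribution shows that $\val(G)\ge1-1/L$, while $\val_{\ell m}(G)=0$.

By Lemma~\ref{lem:embed}, we have $1-a\le\opt\le\lp\le1-a+1/L$ and $\dual_m\ge1-2/L$. Since $1-a\ge3/4$, this gives $\lp\le(1+\varepsilon)\opt$ and
\[
\frac{\dual_m}{\lp}\ge\frac1{1-a}\Big(1-\frac2L\Big)\Big(1-\frac4{3L}\Big)\ge\frac1{1-a}-\frac5L .
\]
The theorem now follows from \eqref{eq:a}.
\end{proof}

\section{Tight Bounds on the Number of Chains}\label{sec:tight}
A distribution on $m$ sets is supported on $m$ chains. We prove the upper bounds of this section for sets and the lower bounds for chains, so both hold for both notions.

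\subsection{General Submodular Functions}
Sampling from an optimal dual loses a factor that depends on $k$, because a marginal $f_S(j)$ can occasionally be far above its mean. We cut off these large values by adding a random prefix of the greedy solution to each sample. The cutoff is chosen so that the decrease in the mean pays for the variance that remains.

\begin{theorem}\label{thm:general}
(a) For every monotone submodular $f$ and every $m\ge\ln n$, some $\tau$ supported on at most $m$ sets has $\dual(\tau)\le(1+6\sqrt{\ln n/m})\,\lp$.

(b) There are absolute constants $c_0>0$ and $n_0$ such that the following holds. Whenever $n\ge n_0$, $2\le k\le n^{1/4}$ and $\ln n\le m\le n^{1/4}$, some monotone submodular function on $n$ elements has $\dual_m\ge(1+c_0\sqrt{\ln n/m})\,\lp$.
\end{theorem}
\begin{proof}[Proof of (a)]
Scale $f$ so that $\lp=1$, and let $\tau^*$ be optimal, with $\gamma+k\alpha=1$. Put $\varepsilon=\sqrt{\ln n/m}\le1$. Let the greedy algorithm pick $j_1,\dots,j_k$, with gains $\Delta_1\ge\dots\ge\Delta_k$. These gains sum to at most $\opt\le1$.

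Draw $H$ uniformly from $[1,1+1/\varepsilon]$, and let $U:=\{j_i:k\Delta_i>H\}$. Since $k\Delta_k\le1$, the set $U$ is a proper prefix of the greedy sequence. By the greedy rule, $kf_U(j)\le H$ for every $j$. Moreover $\Exp|U|\le\sum_i\varepsilon k\Delta_i\le\varepsilon k$. Draw $S\sim\tau^*$ independently and put $T:=S\cup U$. By submodularity,
\begin{equation}\label{eq:cost}
\Exp[f(T)]\le\gamma+\alpha\Exp|U|\le\gamma+\varepsilon .
\end{equation}

Fix $j$ and condition on $S$. Let $y:=\min(kf_S(j),1+1/\varepsilon)$ and $W:=\min(y,H)$, so that $kf_T(j)\le W$. Taking the expectation over $H$, we have
\[
\Exp[W]=y-\frac\varepsilon2(y-1)_+^2\qquad\text{and}\qquad W^2\le y^2\le2(y-1)_+^2+2 .
\]
With $\lambda:=\varepsilon/4$, this gives $\Exp[W+\lambda W^2]\le y+\varepsilon/2$. Now $0\le\lambda W\le1$, and $e^z\le1+z+z^2$ on $[0,1]$. Averaging over $S$ as well, we get
\[
\Exp\big[e^{\lambda kf_T(j)}\big]\le1+\lambda(k\alpha+\varepsilon/2)\le e^{\lambda(k\alpha+\varepsilon/2)} .
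\]

Let $\tau$ be uniform on $m$ independent copies $T_1,\dots,T_m$ of $T$. By Jensen's inequality,
\[
\Exp\Big[\max_j\frac km\sum_if_{T_i}(j)\Big]\le\frac1{\lambda m}\ln\sum_j\Exp\Big[e^{\lambda k\sum_if_{T_i}(j)}\Big]\le k\alpha+\frac\varepsilon2+\frac{\ln n}{\lambda m}=k\alpha+\frac{9\varepsilon}2 .
\]
Adding \eqref{eq:cost} shows that $\Exp[\dual(\tau)]\le1+6\varepsilon$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $G$ be a uniformly random $M\times M$ matrix with $M=\lfloor\sqrt n\rfloor$. Put $d=\lfloor(\ln n)/24\rfloor$ and $\Delta=\sqrt{d/(8m)}$. Then $\Delta=\Theta(\sqrt{\ln n/m})=\Omega(n^{-1/8}\sqrt{\ln n})$. By Hoeffding's inequality, with probability $1-o(1)$ every column has mean at least $1/2-\sqrt{\ln n/M}$. In that case $\val(G)\ge1/2-o(\Delta)$.

To bound $\val_m(G)$ we use the grouping argument of Montgomery-Smith~\cite{MS90}. Fix a distribution $p$ on at most $m$ rows, and split its support into at most $d$ groups of size at most $2m/d$. By Cauchy--Schwarz, the $\ell_2$-norms of $p$ on the groups sum to at least $\sqrt{d/(2m)}=2\Delta$. Fix a column $c$, and apply Claim~\ref{clm:signs} to each group with $\sigma_r=2G_{rc}-1$. The groups are independent, so
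\[
\Pr\Big[\sum_rp_rG_{rc}\le\frac12-\frac\Delta2\Big]\ge(3/32)^d\ge e^{-3d}\ge n^{-1/8}.
\]
The probability that no column has this property is at most $\exp(-\Omega(n^{3/8}))$.

At most $(M(n+1))^m=\exp(O(n^{1/4}\ln n))$ of these distributions have all their entries in $\frac1n\mathbb Z$. Every other one is within $\ell_1$-distance $m/n=o(\Delta)$ of one of them. By a union bound, for large $n$ there is a matrix with $\val(G)\ge1/2-o(\Delta)$ and $\val_m(G)\le1/2-\Delta/3$.

Apply Lemma~\ref{lem:embed} to this matrix, with $\ell=1$, $B=2k$, $b=4k$ and $N=\lfloor\sqrt n/2\rfloor$. Here $1/10\le\theta\le e^{-2}<1/2-\Delta/3$, and $k/N=o(\Delta)$. Hence
\[
\dual_m-\lp\ge a\theta\Delta/3-o(\Delta)\ge\Delta/300,
\]
while $\lp\le1$. The ground set has $NM+6kM+k\le n$ elements. We pad it to $n$ with elements whose marginals are always zero, which changes neither $\lp$ nor $\dual_m$.
\end{proof}

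\subsection{Coverage Functions}
For a coverage function we can measure the sampling error point by point, with no union bound over the elements. We then repair the sample by minimizing a potential that depends on how often each point is covered. Potentials of this kind were used for the primal problem by Filmus and Ward~\cite{FW12}.

\begin{theorem}\label{thm:cov}
Let $k\ge2$ and $m\ge1$.

(a) For every coverage function, some $\tau$ supported on at most $m$ sets has $\dual(\tau)\le(1+4/\sqrt m)\,\lp$.

(b) Some coverage function has $\dual_m\ge\big(1+\frac1{150\sqrt m}\big)\lp$.
\end{theorem}
\begin{proof}[Proof of (a)]
Let point $v$ have weight $w_v$, and write $v\in j$ if element $j$ covers $v$. Let $\tau^*$ be optimal, and let $y_v$ be the probability that $S\sim\tau^*$ does not cover $v$. Then $\gamma=\sum_vw_v(1-y_v)$ and $\beta_j=\sum_{v\in j}w_vy_v$.

Given sets $S_1,\dots,S_m$, let $c_v$ be the number of them that do not cover $v$. With $\varepsilon=1/\sqrt m$, define
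\[
\Psi:=\frac1m\sum_if(S_i)+\Big(1+\frac1\varepsilon\Big)\sum_vw_v\psi_v(c_v),\qquad\psi_v(c):=\frac1m\sum_{s=1}^c\Big(1-\frac{my_v}s\Big)_+ .
\]

First draw the sets independently from $\tau^*$, so that $c_v$ is binomial with mean $my_v$. If $y_v=0$, then $c_v=0$ and $\psi_v(c_v)=0$. Suppose $y_v>0$. For $c\le my_v$ we have $\psi_v(c)=0$. For $my_v<c\le m$, the sum has at most $c-my_v+1$ non-zero terms, and each is at most $1-my_v/c$. In both cases
\[
\psi_v(c)\le\frac1m\Big(\frac{(c-my_v)^2}{my_v}+1-y_v\Big).
\]
It follows that $\Exp[\psi_v(c_v)]\le2(1-y_v)/m$, and so $\Exp[\Psi]\le\gamma+(1+1/\varepsilon)2\gamma/m\le(1+4\varepsilon)\gamma$.

Now choose $S_1,\dots,S_m$ to minimize $\Psi$, and let $\tau$ be uniform on them. Then $\Exp_{S\sim\tau}[f(S)]\le\Psi\le(1+4\varepsilon)\gamma$. Fix $j$, and let $\hat\beta_j=\sum_{v\in j}w_vc_v/m$ be its expected marginal under $\tau$. Adding $j$ to a single $S_i$ cannot decrease $\Psi$. Sum these $m$ changes. Each point $v\in j$ is newly covered in $c_v$ of them, so
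\[
0\le\sum_{v\in j}w_v\Big(\frac{c_v}m-\Big(1+\frac1\varepsilon\Big)\Big(\frac{c_v}m-y_v\Big)_+\Big)\le\hat\beta_j-\Big(1+\frac1\varepsilon\Big)(\hat\beta_j-\beta_j).
\]
Thus $\hat\beta_j\le(1+\varepsilon)\beta_j$ for all $j$, and $\dual(\tau)\le(1+4\varepsilon)(\gamma+k\alpha)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $M$ be large. The \emph{core} is $\Omega=\{1,\dots,2k\}^M$, with total weight $1$ spread uniformly. For $\omega\in\Omega$, put $\sigma_r(\omega)=-1$ if $\omega_r\le k$, and $\sigma_r(\omega)=1$ otherwise. There are two kinds of elements.
\begin{itemize}
\item For each $r\le M$ there is a block $D_r$ of $k$ elements. Its $i$th element covers $\{\omega:\omega_r=i\}$ and a private point of weight $3/(16k)$.
\item For each $C\subseteq\Omega$ of weight $3/(2k)$ there are $2k$ ordinary elements. Each covers $C$ and a private point of weight $3/k$.
\end{itemize}

Consider the uniform distribution on the blocks. It has $\gamma=11/16$. The fraction $y(\omega)$ of blocks that miss $\omega$ satisfies $\Exp_\omega|y(\omega)-1/2|\le1/(2\sqrt M)$. So an ordinary element has expected marginal at most $3/k+3/(4k)+1/(2\sqrt M)$. A block element has value only $11/(16k)$. Therefore
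\begin{equation}\label{eq:covlp}
\lp\le\frac{71}{16}+\frac k{2\sqrt M}.
\end{equation}

Now let $\tau$ be supported on $m$ chains. Draw $T\sim\tau$, and let $Z$ contain each $r$ independently with probability $u_r:=|T\cap D_r|/k$. Over both random choices, let $p_r:=\Pr[Z=\{r\}]$ and $\nu:=\Pr[|Z|\ne1]$. Define
\[
\phi(\omega):=\operatorname{sign}\Big(\sum_rp_r\sigma_r(\omega)\Big),\qquad\mu(\omega):=\frac{3+\phi(\omega)}2\in[1,2],
\]
where $\operatorname{sign}(0)=0$. The vector $\mu/k$ lies in $[0,1]^\Omega$ and has mean $3/(2k)$. So it is a convex combination $\sum_C\lambda_C\mathbf 1_C$ of indicators of sets of that weight. Give each of the $2k$ elements of $C$ mass $x_j=\lambda_C/2$. Then $\sum_jx_j=k$, and the elements that cover $\omega$ have total mass $\mu(\omega)$.

In $h_x(T)$, a point covered by $T$ contributes its weight. Any other point contributes its weight times the mass that covers it. Adding an ordinary element to $T$ raises the contribution of its private point by at least $3/(2k)$, and lowers that of the core by at most $3/(2k)$. So for a lower bound we may delete the ordinary elements from $T$. After this, and given the signs, a random core point is uncovered with probability $\prod_{r:\sigma_r=-1}(1-u_r)$. It follows that $\dual(\tau)\ge\Exp[F(Z)]$, where
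\[
F(Z):=4+\frac{3|Z|}{16}+2^{-|Z|-1}\Big(1+\Exp_\omega\big[\phi\mid\sigma_r=1\text{ for all }r\in Z\big]\Big).
\]
The conditional expectation is non-negative, since $p\ge0$ and the remaining signs are symmetric. Hence $F(Z)\ge72/16$ when $|Z|\ne1$, and $F(\{r\})=71/16+\frac14\Exp_\omega[\phi\sigma_r]$. By Claim~\ref{clm:signs},
\begin{equation}\label{eq:covdual}
\dual(\tau)\ge\frac{71}{16}+\frac\nu{16}+\frac14\Exp_\omega\Big|\sum_rp_r\sigma_r\Big|\ge\frac{71}{16}+\frac\nu{16}+\frac{\|p\|_2}7 .
\end{equation}

It remains to use the chains. In each chain, take the smallest set with some $u_r>1/2$, if there is one, and mark one such $r$. At most $m$ indices are marked. We claim that, for each $T$ in the support, the probability that $Z$ is an unmarked singleton is at most the probability that $|Z|\ne1$. If all $u_r\le1/2$, this holds because $|Z|$ is even with probability $\frac12+\frac12\prod_r(1-2u_r)\ge\frac12$. Otherwise some marked $r^*$ has $u_{r^*}>1/2$, and then $\{r,r^*\}$ is at least as likely as $\{r\}$ for every $r\neq r^*$.

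So the marked indices carry $p$-mass at least $1-2\nu$, and $\|p\|_2\ge(1-2\nu)_+/\sqrt m$. By \eqref{eq:covdual}, $\dual(\tau)\ge71/16+1/(32\sqrt m)$. Comparing this with \eqref{eq:covlp} for large $M$ proves (b).
\end{proof}

\section{Beating $e/(e-1)$ with Two Nested Sets}\label{sec:two}
A dual supported on one set can lose the whole factor $1/\eta_k$. Take the additive function with weights $1,q,\dots,q^{n-1}$. Here $\lp=\opt=k\eta_k$, by Claim~\ref{clm:level} with $\alpha=q^{k-1}$. If the largest weight missing from $S$ is $q^i$, then the point mass on $S$ has value at least $k(1-q^i)+kq^i=k$. For $S=V$ the value tends to $k$ as $n$ grows.

A second set already does better. The proof below starts from an optimal dual, so it does not give an efficient algorithm.

\begin{theorem}\label{thm:two}
For all sufficiently large $k$ and every monotone submodular $f$, some $\tau$ supported on two sets $X\subseteq Y$ has $\dual(\tau)\le1.57\cdot\lp$.
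\end{theorem}
\begin{proof}
Scale $f$ so that the best such $\tau$ has value $1$. It suffices to show that $\lp>0.637$. By the minimax theorem, for all $X\subseteq Y$ there is an $x$ with $h_x(X)\ge1$ and $h_x(Y)\ge1$.

Let $S,S_1,S_2,\dots$ be independent samples from an optimal dual, which has $\gamma+k\alpha=\lp$. We build sets $A_0=\emptyset,A_1,\dots,A_k$ using $S$ but none of the other samples. Given $A_i$, take the vector $x$ for the pair $A_i\subseteq A_i\cup S$, and add one element drawn from $x/k$. In expectation, this step turns the value $z$ of either set into at least $qz+1/k$. By induction,
\begin{equation}\label{eq:grow}
\Exp[f(A_i)]\ge1-q^i\qquad\text{and}\qquad\Exp[f(A_k\cup S)]\ge\eta_k+q^k\gamma .
\end{equation}
Since $A_i$ is independent of $S_1$, we also have
\begin{equation}\label{eq:line}
1-q^i\le\Exp[f(A_i\cup S_1)]\le\gamma+i\alpha=\Big(1-\frac ik\Big)\gamma+\frac ik\,\lp .
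\end{equation}

Let $K_\ell:=S_1\cup\dots\cup S_\ell$, $\kappa_\ell:=\Exp[f(K_\ell)]$ and $\xi:=\lp-\eta_k$. For $\ell\ge1$, submodularity together with \eqref{eq:grow} and \eqref{eq:line} gives
\[
\kappa_\ell\le\Exp[f(A_k\cup K_\ell)]\le\ell\cdot\lp-(\ell-1)\Exp[f(A_k)]\le\eta_k+\ell\xi .
\]
Also $f(A_k\cup S)\le f(A_k\cup K_\ell)+f(K_\ell\cup S)-f(K_\ell)$. Taking expectations and using \eqref{eq:grow}, we get
\[
\kappa_{\ell+1}-\kappa_\ell\ge q^k\gamma-\ell\xi .
\]
Sum this over $\ell=1,\dots,14$, and use $\kappa_1=\gamma$ and $\kappa_{15}\le\eta_k+15\xi$. The result is
\begin{equation}\label{eq:final}
(1+14q^k)\,\gamma\le\eta_k+120\xi .
\end{equation}

Suppose that $\lp\le0.637$ and $k$ is large. Since $(1-e^{-0.85}-0.85\cdot0.637)/0.15>0.2075$, inequality \eqref{eq:line} with $i=\lfloor0.85k\rfloor$ gives $\gamma\ge0.207$. So the left side of \eqref{eq:final} exceeds $1.27$. But $\xi\le0.637-(1-1/e)<0.0049$, so the right side is below $1.23$. This is a contradiction.
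\end{proof}

\section{Conclusion}
Restricting the Nemhauser--Wolsey dual to one chain, as the primal-dual algorithm of~\cite{CC23} does, costs a worst-case factor between $1.29$ and $1.57$ for large $k$. This cost remains even with unlimited computation. In the range covered by Theorem~\ref{thm:general}, getting within $1+\varepsilon$ of the LP takes $\Theta(\log n/\varepsilon^2)$ chains in the worst case. For coverage functions it takes $\Theta(1/\varepsilon^2)$. It would be interesting to know which other classes of functions have near-optimal duals whose size does not depend on $n$.

\appendix
\section{Chains and the Balkanski--Qian--Singer Bound}\label{sec:bqs}
\paragraph{The Bound.} Order the elements as $e_1,\dots,e_n$ so that the values $w_i:=f(\{e_i\})$ are non-increasing. Append a null element $e_{n+1}$, and let $F_i:=f(\{e_1,\dots,e_i\})$. Method~3 of~\cite{BQS21}, in the form stated in~\cite{CC23}, starts from $P_0=0$ and computes, for $j=1,\dots,k$,
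\[
i_j:=\min\{i:F_i-P_{j-1}\ge w_i\},\qquad v_j:=\max\{w_{i_j},\,F_{i_j-1}-P_{j-1}\},\qquad P_j:=P_{j-1}+v_j .
\]
Note that $F_{i_j-1}\le P_j\le F_{i_j}$. In particular the null element always qualifies, so $i_j$ exists. The output is $P_k$.

Method~4 is given a collection of \emph{base sets} $S$. For each of them it runs Method~3 on $T\mapsto f(S\cup T)-f(S)$ and adds $f(S)$. It returns the least of these values and $f(V)$. We write $\bqs$ for the result, which is at least $\opt$~\cite{BQS21}.

The expression in the next claim is a Lagrangian form of the fractional bound of~\cite{ZTT26}. The point of the claim is that a chain attains it.

\begin{claim}\label{clm:level}
For every $\alpha>0$, we have $\dual_1\le k\alpha+\sum_{i:w_i>\alpha}(F_i-F_{i-1})(1-\alpha/w_i)$.
\end{claim}
\begin{proof}
Draw $\zeta$ uniformly from $[0,1]$ and let $S=\{e_i:\zeta w_i>\alpha\}$. This set is always a prefix of the order, so $\Exp[f(S)]$ equals the sum. Also $\Exp[f_S(e_i)]\le w_i\Pr[e_i\notin S]\le\alpha$ for every $i$.
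\end{proof}

\begin{theorem}\label{thm:bqs}
For $k\ge3$, every monotone submodular $f$ and every collection of base sets,
\[
\lp\le\dual_1\le\Big(1+\frac{\ln k}k\Big)\bqs .
\]
As $k\to\infty$, there are instances on which Method~3 returns $\opt$ and $\lp\ge\big(1+(1-o(1))\frac{\ln k}k\big)\opt$.
\end{theorem}
\begin{proof}
The point mass on $V$ has value $f(V)$. A chain dual for $T\mapsto f(S\cup T)-f(S)$ becomes a chain dual for $f$ when $S$ is added to all its sets, and its value rises by $f(S)$. So it suffices to compare $\dual_1$ with $P_k$.

We first check that $v_j\le v_{j-1}$ for $j\geq2$. The $P_j$ do not decrease, so $i_j\ge i_{j-1}$ and $w_{i_j}\le v_{j-1}$. If $i_j=i_{j-1}$, then $F_{i_j-1}-P_{j-1}\le0$. Otherwise the minimality of $i_j$ gives $F_{i_j-1}-P_{j-1}<w_{i_j-1}\le w_{i_{j-1}}\le v_{j-1}$.

If $v_k=0$, then $w_{i_k}=0$, so $P_k\ge F_{i_k-1}=f(V)$ and we are done. Otherwise take $\alpha=v_k$ in Claim~\ref{clm:level}. Put $w(y):=w_i$ for $y\in(F_{i-1},F_i]$. The sum in the claim is then $\int_0^{f(V)}(1-v_k/w(y))_+\,dy$. For $y>P_j\geq F_{i_j-1}$ we have $w(y)\le w_{i_j}\le v_j$. With $v_0:=v_1=w_1$, the bound $w(y)\le v_j$ also holds for $j=0$. Hence
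\[
\dual_1\le kv_k+\sum_{j=1}^kv_j\Big(1-\frac{v_k}{v_{j-1}}\Big)=P_k+v_k\sum_{j=1}^k\Big(1-\frac{v_j}{v_{j-1}}\Big)\le P_k+v_k\ln\frac{v_1}{v_k}.
\]
Let $z=v_1/v_k$, so that $P_k\ge(z+k-1)v_k$. Since $\ln k\ge1$,
\[
\ln z\le\ln k+\frac zk-1\le\frac{\ln k}k\,(z+k-1).
\]
This proves the upper bound.

For the example, let $\varepsilon=1/\ln k\le1/2$, and let $\ell$ be the largest integer with $(1-\varepsilon)^{-\ell}\le k/\ln^2k$. Then $\varepsilon\ell=(1-o(1))\ln k$. Put $z_i=(1-\varepsilon)^{i-\ell-1}$, so that $z_{\ell+1}=1$. Take disjoint triples $C_1,\dots,C_\ell$ and a further set $I$ of $k$ elements, and let
\[
f(S)=|S\cap I|+\sum_{i=1}^\ell z_i\min\{|S\cap C_i|,\,2-\varepsilon\}.
\]
The triples have total value $W=(2-\varepsilon)\sum_{i\le\ell}z_i\le2z_1/\varepsilon=o(k)$.

Suppose $P_{2i-2}$ equals the value of the first $i-1$ triples. Then the next step of Method~3 stops at the first element of $C_i$ and gives $v_{2i-1}=z_i$. The step after it stops at the first element beyond $C_i$ and gives $v_{2i}=(1-\varepsilon)z_i=z_{i+1}$. By induction $P_{2\ell}=W$, and each later step adds $1$. So $P_k=W+k-2\ell$. This value is attained by two elements of each triple together with $k-2\ell$ elements of $I$, so it equals $\opt$.

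Now put $x_j=(2-\varepsilon)/3$ on the triples, and spread the remaining mass $k-(2-\varepsilon)\ell$ evenly over $I$. For any $S$, the contribution of $C_i$ to $h_x(S)$ is $(2-\varepsilon)z_i$ unless $|S\cap C_i|=1$. In that case it is $z_i+\frac23(2-\varepsilon)(1-\varepsilon)z_i\ge(2-\varepsilon)z_i$. Each $j\in I$ contributes at least $x_j$, because $x_j\le1$. Therefore $\lp\ge\opt+\varepsilon\ell$, while $\opt=(1+o(1))k$.
\end{proof}

On the instances of Theorem~\ref{thm:half} with $k\ge3$, it follows that
\[
\bqs\ge\Big(\frac{1+1/\eta_k}2-\varepsilon\Big)\Big(1+\frac{\ln k}k\Big)^{-1}\opt
\]
for every collection of base sets, although $\lp\le(1+\varepsilon)\opt$.
\end{document}
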